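\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\spast}{\textsc{spa-st}}
\newcommand{\maxspast}{\textsc{max spa-st}}

\title{A simpler linear-time $\frac32$-approximation for Student-Project Allocation with ties and lecturer preferences over students}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Student-Project Allocation problem with lecturer preferences over Students including Ties} (\spast), students rank projects, lecturers rank students, and both projects and lecturers have capacities. Finding a largest (weakly) stable matching is NP-hard. Cooper and Manlove proved that a stable matching of at least two-thirds the largest size can be found in linear time. We give a short, self-contained proof of this theorem using a different algorithm. The algorithm makes three copies of each acceptable pair, following Yokoi, and then repeats one step: an oversubscribed project or lecturer deletes the last entry of its list. The performance guarantee follows by comparing two sets of projects for each lecturer. The proof needs neither the alternating paths of the original analysis nor the matroid theorems of later ones.
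\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
A university department that allocates projects has two kinds of limit to respect. Each project has room for only so many students, and each lecturer can supervise only so many across all of their projects. If students rank projects and lecturers rank students, it is natural to ask for a \emph{stable} allocation, in which no student and lecturer would arrange a change between themselves. Abraham et al.\ \cite{AIM} showed how to find one in linear time when the rankings are strict.

The version that permits ties is called \spast. Its stable matchings can differ in size, and \maxspast\ is the problem of finding a largest one. This is NP-hard already in the one-to-one case \cite{MIIMM}. For that case McDermid \cite{McD} gave a $\frac32$-approximation algorithm, and Paluch \cite{Pal} and Z.~Kir\'aly \cite{Kir} reached the same ratio in linear time. Cooper and Manlove \cite{CM} extended Kir\'aly's method to a linear-time $\frac32$-approximation algorithm for \maxspast. Their algorithm tracks which assignments are ``precarious'' and ends with a stage that repairs the remaining blocking pairs. Its analysis takes more than twenty numbered results, including a long case analysis of alternating paths in a graph of cloned lecturers.

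Shorter routes to the ratio were found later. Yokoi \cite{Yok}, building on \cite{Kir} and on Hamada et al.\ \cite{HMY}, replaced each pair by three strictly ranked copies. This gives a $\frac32$-approximation under laminar constraints, which cover \spast, with a quadratic time bound in that case. The proof uses Fleiner's theorem on matroid kernels \cite{Fle} and the base-orderability of laminar matroids. Cs\'aji, T.~Kir\'aly and Yokoi \cite{CKY} treated all matroids by proving an exchange theorem for ordered matroids, and Cs\'aji \cite{Csa} applied the technique to further models. The time bound in \cite{CKY} is quadratic in general and linear for partition matroids. The nested capacities of \spast\ need not form a partition matroid.

\subsection{Our contribution}
We reprove the theorem of Cooper and Manlove: \emph{for every instance of \spast, with ties on both sides and arbitrary capacities, a stable matching of at least $\frac23$ the maximum size can be found in $O(m)$ time, where $m$ is the total length of the students' lists} (Theorems \ref{th:stable}, \ref{th:time} and \ref{th:ratio}). Our algorithm differs from theirs, and the proof relies on no outside result.

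The three copies and their ordering are Yokoi's, as is the idea of playing the middle copy against the stability of an optimal matching. The deletion loop is a variant of the student-oriented algorithm of Abraham et al. The simplification lies in two places.
\begin{itemize}
\item The analyses in \cite{CM,Yok,CKY} all match individual pairs of the output with individual pairs of an optimal solution. The cloned lecturers, base-orderability and the exchange theorem serve to construct this correspondence, and we do without it. As in \cite{CKY}, the shortfall is charged twice to the output, but here the charge is justified by adding up project capacities (Lemma \ref{lem:count}).
\item Only one fact about the execution is needed (Lemma \ref{lem:deleted}). There is no repair stage, and ordinary linked lists give linear time.
\end{itemize}

\subsection{Structure of this paper}
The problem is defined in Section \ref{sec:def} and the algorithm in Section \ref{sec:alg}. Section \ref{sec:proofs} contains the proofs and Section \ref{sec:future} two questions. Appendix \ref{app}, which the main proof does not use, shows that counting also replaces the exchange theorem for general matroids with ties.

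\section{Formal definition of \spast}\label{sec:def}
An instance has finite sets of \emph{students}, \emph{projects} and \emph{lecturers}. Every project is offered by exactly one lecturer, and $P_l$ is the set offered by lecturer $l$. We use \emph{host} as a common name for projects and lecturers. Each host $v$ has an integer \emph{capacity} $c_v\ge0$. Each student ranks a set of \emph{acceptable} projects, and each lecturer $l$ ranks the students who find some project in $P_l$ acceptable. Any ranking may contain ties, and ``prefers'' always means strictly. There are $m$ acceptable student-project pairs. Students and hosts involved in none of them play no part, and we assume that they are absent.

An \emph{assignment} $M$ is a set of acceptable pairs containing each student at most once. We write $M(s)$ for the project of student $s$, $M(p)$ for the set of students on project $p$, and $M(l)=\bigcup_{p\in P_l}M(p)$. A host $v$ is \emph{undersubscribed}, \emph{full} or \emph{oversubscribed} according as $|M(v)|$ is less than, equal to or greater than $c_v$. A \emph{matching} is an assignment with no oversubscribed host.

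Student $s$ \emph{wants} an acceptable project $p$ in a matching $M$ if $s$ is unassigned or prefers $p$ to $M(s)$. Let $l$ offer $p$. Following \cite{AIM,CM}, the pair $(s,p)$ \emph{blocks} $M$ if $s$ wants $p$ and one of these conditions holds:
\begin{enumerate}
\item[(a)] both $p$ and $l$ are undersubscribed;
\item[(b)] $p$ is undersubscribed, $l$ is full, and $M(l)$ contains $s$ or a student to whom $l$ prefers $s$;
\item[(c)] $p$ is full, and $M(p)$ contains a student to whom $l$ prefers $s$.
\end{enumerate}
A matching that no pair blocks is \emph{stable}.

Say that $v\in\{p,l\}$ \emph{refuses} $s$ in $M$ if $v$ is full, $s\notin M(v)$, and $l$ ranks every student of $M(v)$ at least as highly as $s$. We work with the following form of stability, which Cooper and Manlove use for their integer program.

\begin{prop}\label{prop:refuse}
A matching $M$ is stable if and only if, whenever a student $s$ wants a project $p$, either $p$ or its lecturer $l$ refuses $s$.
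\end{prop}
\begin{proof}
Let $s$ want $p$, so that $s\notin M(p)$. If $p$ is undersubscribed, then $p$ does not refuse $s$, and (a) and (b) both fail exactly when $l$ does. If $p$ is full, then (c) fails exactly when $p$ refuses $s$, and a refusal by $l$ implies one by $p$ because $M(p)\subseteq M(l)$.
\end{proof}

\section{$\frac32$-approximation algorithm}\label{sec:alg}

\subsection{Preliminary definitions}
Each acceptable pair $(s,p)$ has three \emph{tickets} $(s,p,i)$, where $i\in\{1,2,3\}$ is the \emph{level}.

A student groups their pairs into ties $T_1,\dots,T_k$, best first, by their ranking of the project. A lecturer $l$ does the same with the pairs $(s,p)$, $p\in P_l$, by their ranking of the student. Within any tie, pairs keep the order in which they occur when all the students' preference lists are written one after another. Thus if $s$ prefers $p$ to $q$ and $l$ offers both, then $(s,p)$ comes before $(s,q)$ in $l$'s tie.

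Let $T^i$ be the sequence of level-$i$ tickets of a tie $T$. The \emph{lists} of students and lecturers are those of Yokoi \cite{Yok}:
\begin{align}
\text{student:}\qquad & T_1^1\,T_1^2\;\;T_2^1\,T_2^2\;\cdots\;T_k^1\,T_k^2\quad T_1^3\,T_2^3\cdots T_k^3, \label{eq:S}\\
\text{lecturer:}\qquad & T_1^3\,T_1^2\;\;T_2^3\,T_2^2\;\cdots\;T_k^3\,T_k^2\quad T_1^1\,T_2^1\cdots T_k^1. \label{eq:L}
\end{align}
The list of a project consists of its own tickets, in the order of its lecturer's list. Every ticket therefore lies on three lists. The word ``precedes'' refers to the lists before any deletion.

\subsection{Description of the algorithm}
At every moment, each student \emph{holds} the first ticket remaining on their list, if there is one, and $M$ is the assignment formed by the pairs of the held tickets. Algorithm \ref{alg} deletes tickets until $M$ is a matching.

\begin{algorithm}[ht]
\caption{\textsf{Trim-Lists}, a $\frac32$-approximation algorithm for \maxspast.}\label{alg}
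\begin{algorithmic}[1]
\State Build the lists of tickets
\While{some host is oversubscribed in $M$}
\State Choose an oversubscribed host $v$, taking a project if possible
\State $v$ deletes the last ticket remaining on its list from all three lists containing it
\EndWhile
\State \Return $M$
\end{algorithmic}
\end{algorithm}

The deleted ticket need not be held. If it is, its student moves on to their next remaining ticket, or becomes unassigned. An oversubscribed host has a non-empty list, so the loop stops after at most $3m$ deletions, and the output is a matching.

\subsection{Example execution of the algorithm}\label{sec:example}
Take the following preferences, where brackets denote ties:
\[
s_1: p_1\qquad s_2:(p_2\ p_3)\qquad s_3:(p_3\ p_4)\qquad\qquad l_1: s_2\ s_1\qquad l_2: s_3\ s_2.
\]
Lecturer $l_1$ offers $p_1,p_2$ and lecturer $l_2$ offers $p_3,p_4$. The capacity of $l_2$ is $2$, and every other capacity is $1$. The table shows the tickets held after each step, writing $p^i$ for a level-$i$ ticket for $p$.
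\[
\begin{array}{cc|ccc}
\text{host} & \text{deleted ticket} & s_1 & s_2 & s_3\\ \hline
 & & p_1^1 & p_2^1 & p_3^1\\
l_1 & (s_1,p_1,1) & p_1^2 & p_2^1 & p_3^1\\
l_1 & (s_2,p_2,1) & p_1^2 & p_3^1 & p_3^1\\
p_3 & (s_2,p_3,1) & p_1^2 & p_2^2 & p_3^1\\
l_1 & (s_1,p_1,2) & p_1^3 & p_2^2 & p_3^1\\
l_1 & (s_1,p_1,3) & - & p_2^2 & p_3^1
\end{array}
\]

\section{Correctness proofs}\label{sec:proofs}
We first show that the output justifies every deletion. We then turn to stability, running time and the performance guarantee.

\subsection{Proof of a preliminary result}

\begin{lemma}\label{lem:deleted}
Let $e$ be a deleted ticket for a project $p$, and let $l$ offer $p$. At termination there is a full host $v\in\{p,l\}$ such that the tickets held by the students of $M(v)$ all precede $e$ on $l$'s list.
\end{lemma}
\begin{proof}
A deletion lowers $|M(q)|$ only if the ticket is for project $q$, and then by at most one. In particular, a deletion made by $q$ itself leaves $|M(q)|\ge c_q$.

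Suppose that $p$ deletes $e$ and that $l$ deletes no ticket for $p$ afterwards. From then on $|M(p)|\ge c_p$, and every ticket remaining on $p$'s list precedes $e$. So we may take $v=p$.

Otherwise $l$ at some time deletes $e$ or a ticket preceding $e$. From then on every ticket remaining on $l$'s list precedes $e$, and we need only show that $l$ ends full. Consider
\[
\lambda=\sum_{q\in P_l}\min\{|M(q)|,c_q\}.
\]
Only a deletion made by $l$ can lower $\lambda$, and by at most one. Just before such a deletion no project is oversubscribed, so $\lambda=|M(l)|>c_l$. Hence $\lambda\ge c_l$ from $l$'s first deletion onwards. At termination $\lambda=|M(l)|$, so $l$ is full.
\end{proof}

From here on, $M$ and the held tickets are those at termination.

\subsection{Stability}

\begin{theorem}\label{th:stable}
The matching $M$ returned by Algorithm \ref{alg} is stable.
\end{theorem}
\begin{proof}
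Let $s$ want $p$, let $l$ offer $p$, and let $f$ be the ticket held by $s$, if any. Put $e=(s,p,3)$ if $f$ has level $3$, and $e=(s,p,2)$ otherwise. Either $s$ has no tickets left or, by \eqref{eq:S}, $e$ precedes $f$ on $s$'s list. So $e$ was deleted. Let $v$ be the full host given by Lemma \ref{lem:deleted}.

In \eqref{eq:L}, a ticket of level $2$ or $3$ is preceded only by tickets from the same or an earlier tie. So $l$ ranks every student of $M(v)$ at least as highly as $s$. If $f$ is on $l$'s list, then it comes after $e$ there: either $f$ has level $1$, or it has the same level and tie as $e$ and is for a project that $s$ likes less. Hence $s\notin M(v)$. Thus $v$ refuses $s$, and Proposition \ref{prop:refuse} applies.
\end{proof}

\subsection{Time complexity}

\begin{theorem}\label{th:time}
Algorithm \ref{alg} can be implemented in $O(m)$ time.
\end{theorem}
\begin{proof}
Scan the students' preference lists in order, appending each pair to a bucket for its lecturer. For each lecturer in turn, record the tie numbers of the students they rank in one shared array indexed by students, and use it to distribute the bucket, in order, into ties. A lecturer's preference list is no longer than their bucket, so this takes $O(m)$ time in total. All the lists of tickets can then be written out in $O(m)$ time.

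Keep these lists doubly linked, with each ticket storing its three positions. Keep a counter of assigned students for each host, and one doubly linked list each for the oversubscribed projects and the oversubscribed lecturers. An iteration unlinks one ticket, moves at most one student and updates at most four hosts. This takes constant time, and there are at most $3m$ iterations.
\end{proof}

\subsection{Performance guarantee}\label{sec:ratio}
Let $N$ be any stable matching. Define two sets of students:
\begin{itemize}
\item $U$ contains those who are assigned in $N$ but not in $M$;
\item $F$ contains those $t$ assigned in $N$ for whom neither $N(t)$ nor its lecturer is full in $M$.
\end{itemize}
We show that together they have at most $|M|$ members, while each has at least $|N|-|M|$.

For $s\in U$, the ticket $(s,N(s),3)$ was deleted. Let $v_s$ be a host given for it by Lemma \ref{lem:deleted}. Thus $v_s$ is $N(s)$ or its lecturer, and is full in $M$. For $t\in F$, the same lemma shows that $(t,N(t),1)$ was not deleted, so $t$ holds this ticket or an earlier one. By \eqref{eq:S},
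\begin{equation}\label{eq:F}
\text{each $t\in F$ holds a level-1 ticket, or holds a level-2 ticket and prefers $M(t)$ to $N(t)$.}
\end{equation}

\begin{lemma}\label{lem:key}
If $s\in U$ and $t\in F\cap M(v_s)$, then the project $M(t)$ is full in $N$ and differs from $N(s)$.
\end{lemma}
\begin{proof}
The same lecturer $l$ offers $N(s)$ and $M(t)$, and the ticket of $t$ precedes $(s,N(s),3)$ on $l$'s list. By \eqref{eq:L} it does not have level $1$. By \eqref{eq:F}, then, it has level $2$ and $t$ wants $M(t)$ in $N$. A level-$2$ ticket precedes a level-$3$ ticket in \eqref{eq:L} only if it comes from an earlier tie, so $l$ prefers $t$ to $s$.

In $N$, both $l$ and $N(s)$ have $s$ among their students, so neither refuses $t$. As $N$ is stable, Proposition \ref{prop:refuse} shows that $M(t)$ refuses $t$ in $N$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:count}
$|U|+|F|\le|M|$.
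\end{lemma}
\begin{proof}
Fix a lecturer $l$, and put
\[
A=P_l\cap\{N(s):s\in U\},\qquad B=P_l\cap\{M(t):t\in F\}.
\]
These sets are disjoint, since $N(s)=M(t)$ would give $t\in M(v_s)$, contrary to Lemma \ref{lem:key}. We claim that
\begin{equation}\label{eq:count}
\sum_{p\in A}|N(p)|+\sum_{p\in B}|M(p)|\le|M(l)|.
\end{equation}
If every $p\in A$ is full in $M$, then $|N(p)|\le|M(p)|$ on $A$, and \eqref{eq:count} follows. Otherwise $v_s=l$ for some $s\in U$. Then $l$ is full in $M$, and every $p\in B$ is full in $N$ by Lemma \ref{lem:key}. So $|M(p)|\le|N(p)|$ on $B$, and the left side of \eqref{eq:count} is at most $|N(l)|\le c_l=|M(l)|$.

Now add \eqref{eq:count} over all lecturers. The first sums count every student of $U$, and the second sums count every student of $F$.
\end{proof}

\begin{theorem}\label{th:ratio}
The matching $M$ returned by Algorithm \ref{alg} satisfies $|M|\ge\frac23|N|$ for every stable matching $N$.
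\end{theorem}
\begin{proof}
By the definition of $U$, we have $|N|\le|M|+|U|$. Next, $|N(l)\setminus F|\le|M(l)|$ for each lecturer $l$. This is immediate if $l$ is full in $M$. If not, it holds because $N$ assigns all of $N(l)\setminus F$ to projects of $l$ that are full in $M$. Summing over $l$ gives $|N|\le|M|+|F|$. By Lemma \ref{lem:count},
\[
2|N|\le2|M|+|U|+|F|\le3|M|.\qedhere
\]
\end{proof}

\subsection{Lower bound for the algorithm}
In Section \ref{sec:example} the algorithm assigns two students. The matching $\{(s_1,p_1),(s_2,p_3),(s_3,p_4)\}$ gives all three a first choice and so is stable. Disjoint copies of this instance show that Theorem \ref{th:ratio} is tight for arbitrarily large inputs.

\section{Future work}\label{sec:future}
In the experiments of Cooper and Manlove \cite{CM}, their algorithm did much better than its guarantee. We have not tested Algorithm \ref{alg}, and a comparison on the same data would be useful. One may also ask for a linear time bound when capacities are nested to arbitrary depth, as in \cite{Yok}.

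\appendix
\section{Further discussion of the counting argument}\label{app}
The saving in Section \ref{sec:ratio} does not depend on the special form of \spast. To show this, we reprove the ratio bound of \cite{CKY} for matroids with ties, without an exchange theorem.

Take two matroids, numbered $1$ and $2$, on one finite ground set, each with a weak order. A set $X$ \emph{$j$-dominates} $e$ if, in matroid $j$, the element $e$ is spanned by the members of $X$ ranked at least as highly as $e$. A \emph{kernel} is a common independent set that $1$-dominates or $2$-dominates each element. Replace each element by three parallel copies, ordered by \eqref{eq:S} in matroid $1$ and by \eqref{eq:L} in matroid $2$.

\begin{prop}[\cite{CKY}]
Let $M$ be the set of elements with a copy in a given kernel of the new instance. Then $2|N|\le3|M|$ for every kernel $N$ of the original instance.
\end{prop}
\begin{proof}
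Give each element of $M$ the level of its copy. Partition $M$ into $M_1$ and $M_2$ by putting level $3$ in $M_1$, level $1$ in $M_2$, and each element of level $2$ in an $M_j$ such that $N$ $j$-dominates it. Let $U$ be the set of elements of $N$ not spanned by $M$ in matroid $1$. Then $U\cap M=\emptyset$ and $|N|\le|M|+|U|$.

Now work in matroid $2$. Order $M\cup U$ by the positions of their copies in \eqref{eq:L}, using level $3$ for $U$. The given kernel cannot $1$-dominate a copy of $u\in U$, so $u$ is spanned by the elements of $M$ before it. Suppose that $U\cup M_2$ contains a circuit $C$, with last element $x$.
\begin{itemize}
\item If $x\in M_2$, then the elements of $M$ before $x$ span $C\setminus\{x\}$, and hence $x$. This contradicts the independence of $M$.
\item If $x\in U$, then by \eqref{eq:L} every element of $C\cap M_2$ has level $2$ and is strictly better than $x$. Being $2$-dominated by $N$, it is spanned by $N\setminus\{x\}$. So $N\setminus\{x\}$ spans $C\setminus\{x\}$, and hence $x$. This contradicts the independence of $N$.
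\end{itemize}
Thus $U\cup M_2$ is independent and spanned by $M$. Therefore $|U|\le|M_1|$, and $|N|\le|M|+|M_1|$. Exchanging the two matroids, and levels $1$ and $3$, gives $|N|\le|M|+|M_2|$. Adding the two inequalities completes the proof.
\end{proof}

\end{document}
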